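\documentclass{article}
\usepackage[margin=1.125in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\eps}{\varepsilon}

\title{Generalization of spectrally-normalized networks and GANs:\\ the exact exponent at every depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how depth affects the generalization of spectrally-normalized networks of unrestricted width. Take $m$ samples from a bounded density in a fixed dimension $n\ge3$. ReLU networks with $K=\kappa(\log m)/n\ge2$ hidden layers of spectral norm at most one have uniform generalization gap $m^{-\gamma(\kappa)/n+o(1)}$, where
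\[
\gamma(\kappa)=1+\frac1\pi\arctan\frac1{\pi\kappa}-\frac\kappa2\log\Big(1+\frac1{\pi^2\kappa^2}\Big).
\]
If the norms are at most $s<1$, the largest gap over all depths has exponent $(1+\frac1\pi\arccos s)/n$. We also find the exponents for Leaky ReLU and MaxMin. The latter has a phase transition at $\kappa=1/\pi$. The same exponents give the sharp comparison between the neural distance of a GAN and the Wasserstein distance. The proofs rest on two results: the norm of ReLU on the Sobolev space $\dot H^{1+\eps}$ is exactly $1/\cos(\pi\eps)$, and a wide network can nearly attain this norm in all its layers at once. Finally, we show that adding Dropout makes the gap grow exponentially with depth.
\end{abstract}

\section{Introduction}

A \textit{spectrally-normalized network} \citep{miyato} with $K$ hidden layers is a function
\begin{equation}\label{net}
h(x)=w^\top h_K(x)+b,\qquad h_k=\sigma(W_kh_{k-1}+b_k),\qquad h_0(x)=x,
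\end{equation}
where $|w|\le1$ and every $W_k$ has spectral norm at most $s$. Such networks are standard as GAN discriminators and as certifiably robust classifiers. Whatever its width, the network is $s^K$-Lipschitz.

\citet{than} built a theory of generalization on this Lipschitz bound. For $m$ samples in dimension $n$, their general bound suffers from the curse of dimensionality. However, for $s<1$ and a depth \emph{logarithmic} in $m$, they obtain a gap of order $m^{-1/2}$. They conclude that deeper networks can generalize better, and that Dropout helps in the same way. Their depth condition amounts to $s^K\le m^{-1/2}$, and under it every network in the family is constant up to $O(m^{-1/2})$. The questions behind their work therefore remain. \emph{What does depth do to a spectrally-normalized family, apart from rescaling it? Is logarithmic depth a real threshold?}

This work answers both questions, with the following contributions:

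$\vartriangleright$ We find the best constant for ReLU, Leaky ReLU and the absolute value as maps on the Sobolev spaces of order between $1$ and $3/2$. This constant measures how much smoothness one layer can destroy.

$\vartriangleright$ We determine the exponent of the generalization gap, uniformly over all depths $K\ge2$. Logarithmic depth is indeed the critical scale. On that scale, spectral normalization loses its polynomial advantage over a plain Lipschitz constraint, along an explicit curve. Even for $s<1$, the gap first grows with depth by a power of $m$.

$\vartriangleright$ We show that ReLU networks come within a constant factor of the gap of all Lipschitz functions at depth of order $(\log m)^2$, and not before. We also show that Dropout with keep probability $p$ changes the growth per layer from $s$ to $s/\sqrt p$.

$\vartriangleright$ For GANs, we determine how small the neural distance can be at a given Wasserstein distance. A deeper discriminator gains in discrimination the same power of $m$ that it loses in generalization.

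\textit{Organization:} Section~\ref{sec-related} reviews related work. Section~\ref{sec-main} presents the results for networks, Section~\ref{sec-gan} treats GANs, and Section~\ref{sec-conc} concludes. The proofs are in the appendices.

\section{Related work}\label{sec-related}

\textit{Norm-based generalization:} The bounds of \citet{bartlett}, \citet{neyshabur} and \citet{golowich} involve Frobenius norms, $(2,1)$-norms or similar quantities. These are unbounded when only spectral norms are controlled and the width is free. \citet{vardi} proved that a spectral constraint alone cannot give a bound that is free of both width and input dimension. The bound that does apply at all widths and depths is $O(s^Km^{-1/n})$, the rate of the whole Lipschitz class \citep{dudley}.

\textit{Expressivity under spectral constraints:} \citet{anil} showed that norm-constrained ReLU networks cannot represent $|x|$ exactly, and proposed MaxMin and GroupSort activations. \citet{goujon} proved that ReLU networks with spectral norms at most one are nevertheless universal for $1$-Lipschitz maps when their size is unrestricted; see also \citet{murari}. The preprint \citet{depth} gives depth bounds in this setting for functions such as $|x|$. Universality identifies the limit $K\to\infty$ at fixed $m$, whereas we study the joint dependence on $K$ and $m$.

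\textit{Truncation in Sobolev spaces:} The map $u\mapsto|u|$ is bounded on $H^q$ for $0\le q<3/2$ \citep{bourdaud,oswald}; \citet{li} gives elementary proofs. \citet{musina} showed that for $q>1$ the positive and negative parts of $u$ interact through a positive kernel, a fact that we use. To our knowledge the best constant was not known. Our proof also uses sharp Hardy inequalities. For orders below one, these are due to \citet{bogdan} on half-spaces and to \citet{loss} on intervals.

\textit{Generalization in GANs:} \citet{arora} introduced the neural distance and observed that it can be small for distributions that are far apart. \citet{zhang} studied the resulting tradeoff between discrimination and generalization. We compute both sides of this tradeoff for spectrally-normalized discriminators.

\section{Spectral normalization and Generalization}\label{sec-main}

\emph{Notations:} Let $\gX$ be the closed unit ball of $\R^n$, with $n\ge3$ fixed. The activation is
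\[
\sigma(z)=\max(z,\alpha z),\qquad -1\le\alpha<1.
\]
This covers ReLU ($\alpha=0$), Leaky ReLU ($0<\alpha<1$) and the absolute value ($\alpha=-1$). Let $\gH_K(s)$ be the family (\ref{net}) on $\gX$, with arbitrary finite widths and arbitrary biases, and let $\gH_K=\gH_K(1)$. By homogeneity, $\gH_K(s)=s^K\gH_K$.

The case $\alpha=-1$ also covers MaxMin networks. Up to orthogonal maps, MaxMin is $(a,b)\mapsto(a,|b|)$, and on a bounded range $a=|a+B|-B$ for large $B$. So the two activations give the same family at the same depth.

Let $P_x$ be a distribution on $\gX$ with bounded density, and let $\widehat P_x$ be the empirical distribution of $m$ i.i.d.\ samples. We study
\[
\Gap(\gH)=\E\sup_{h\in\gH}\big|\E_{P_x}h-\E_{\widehat P_x}h\big|.
\]
We assume $m\ge e^n$. Positive constants $c,C$ may depend on $n$, $\alpha$, the density bound and any displayed subscripts. They never depend on $m$, $K$ or the widths.

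For $u$ equal to a constant plus $v\in H^{1+\eps}$, define the seminorm
\[
[u]_\eps^2=(2\pi)^{-n}\int_{\R^n}|\xi|^{2+2\eps}|\hat v(\xi)|^2d\xi .
\]
For $0\le\eps<1/2$, let $\Lambda(\eps)\ge1$ be the solution of
\begin{equation}\label{Lambda}
\Lambda-\frac\alpha\Lambda=\frac{1-\alpha}{\cos\pi\eps}.
\end{equation}
It increases from $\Lambda(0)=1$ to infinity. For ReLU, $\Lambda(\eps)=1/\cos\pi\eps$. Our first result is proved in Appendix~\ref{app-sharp}.

\begin{theorem}[Sharp norm of the activation]\label{thm-sharp}
Let $0<\eps<1/2$. In every dimension $n\ge1$, if $u\in\R+H^{1+\eps}(\R^n)$ then $\sigma(u)\in\R+H^{1+\eps}(\R^n)$ and
\[
[\sigma(u)]_\eps\le\Lambda(\eps)\,[u]_\eps .
\]
The constant $\Lambda(\eps)$ is the best possible.
\end{theorem}

The seminorm comes from an inner product. Hence a matrix of spectral norm at most one cannot increase the sum of the squared seminorms of the neurons in a layer, however many there are. A network in $\gH_K$ therefore has $1+\eps$ derivatives in $L^2$, at the price of a factor $\Lambda(\eps)^K$. We show next that optimizing this price over $\eps$ gives the true rate.

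\subsection{The exact exponent at every depth}

Define
\begin{equation}\label{gamma}
\gamma(\kappa)=\sup_{0\le\eps<1/2}\big\{1+\eps-\kappa\log\Lambda(\eps)\big\},\qquad\kappa\ge0.
\end{equation}
This function is convex, continuous and nonincreasing, with $\gamma(0)=3/2$ and $\gamma(\kappa)\to1$ as $\kappa\to\infty$. The following is our main theorem. Its proof is in Appendices~\ref{app-upper} and~\ref{app-lower}.

\begin{theorem}[Generalization at every depth]\label{thm-main}
For every $\eta>0$, all $K\ge2$ and all $m$, with $\kappa=nK/\log m$,
\[
c_\eta\,m^{-(\gamma(\kappa)+\eta)/n}\;\le\;\Gap(\gH_K)\;\le\;C_\eta\,m^{-(\gamma(\kappa)-\eta)/n}.
\]
For $\gH_K(s)$, both bounds are multiplied by $s^K$.
\end{theorem}

For ReLU, the supremum in (\ref{gamma}) is attained at $\tan\pi\eps=1/(\pi\kappa)$, which gives the formula in the abstract. For example, $\gamma(0.1)\approx1.28$ and $\gamma(1)\approx1.05$. The exponent exceeds $1$ for every finite $\kappa$.

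For MaxMin, $\log\Lambda(\eps)=\operatorname{arcosh}(1/\cos\pi\eps)$ has derivative $\pi/\cos\pi\eps$. Hence
\[
\gamma(\kappa)=\begin{cases}1+\dfrac1\pi\arccos(\pi\kappa)-\kappa\operatorname{arcosh}\dfrac1{\pi\kappa},&0<\kappa<1/\pi,\\[6pt] 1,&\kappa\ge1/\pi.\end{cases}
\]
So MaxMin networks reach the Lipschitz exponent at depth $(\log m)/(\pi n)$. The usual folding construction \citep{telgarsky} doubles the frequency in each layer. Our construction multiplies it by $e^\pi\approx23.1$ with an arbitrarily small loss of amplitude per layer, and the upper bound shows that this factor is optimal.

By symmetrization and contraction, the upper bound also holds for any bounded Lipschitz loss of the output, over the networks with $|h(0)|\le1$.

We now return to contracting layers, the setting of \citet{than}.

\begin{corollary}[Contracting layers]\label{cor-arccos}
For ReLU and any fixed $s\in(0,1)$, as $m\to\infty$,
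\[
\sup_{K\ge2}\Gap(\gH_K(s))=m^{-\left(1+\frac1\pi\arccos s\right)/n+o(1)}.
\]
This exponent is attained at depth $K\sim\dfrac{s}{\pi\sqrt{1-s^2}}\cdot\dfrac{\log m}{n}$.
\end{corollary}

Between constant depth and this critical depth, the Lipschitz bound $s^K$ decreases by a power of $m$, while the gap \emph{increases} by a power of $m$. In this range the Lipschitz constant predicts the wrong direction for the effect of depth.

\textit{Why the bound is attained:} A product of sharp one-layer constants is usually far from sharp, since an extremal input need not produce an extremal output. Width removes this obstacle. A wide layer matters only through its Gram kernel, and the next matrix can split that kernel into neurons in any way. A kernel with a power-law spectrum splits into translates and dilates of \emph{any} chosen function, in particular of a near-extremal function for Theorem~\ref{thm-sharp}. By varying the power slowly, we build a spectrum that keeps its shape and travels toward high frequencies with nearly the least possible loss.

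\subsection{Beyond logarithmic depth}

When $K/\log m\to\infty$, the exponent is that of the Lipschitz class. For ReLU, a subpolynomial advantage lasts much longer.

\begin{theorem}[Very deep ReLU networks]\label{thm-deep}
For ReLU and all $K\ge\max\{2,(\log m)/n\}$,
\[
c\,e^{-C(\log m)^2/K}\;\le\;m^{1/n}\,\Gap(\gH_K)\;\le\;C\,e^{-c(\log m)^2/K}.
\]
\end{theorem}

Since the families increase with $K$, it follows that $\Gap(\gH_K)=o(m^{-1/n})$ if and only if $K=o((\log m)^2)$.

\subsection{Dropout works against spectral normalization}

Take ReLU and a keep probability $p\in(0,1)$. Dropout \citep{srivastava}, in its usual rescaled form, multiplies each hidden neuron in (\ref{net}) by an independent variable which equals $1/p$ with probability $p$ and $0$ otherwise. Let $\gH_K^p(s)$ consist of the outputs averaged over these variables. The averaged output is what enters the expected training loss of a Wasserstein discriminator.

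\begin{theorem}[Dropout family]\label{thm-drop}
Let $K\ge4$. The supremum of the Lipschitz constants in $\gH_K^p(s)$ lies between $c_p(s/\sqrt p)^K$ and $(s/\sqrt p)^K$. Moreover,
\[
c_p\,(s/\sqrt p)^K\,m^{-3/(2n)}\;\le\;\Gap(\gH^p_K(s))\;\le\;C\,(s/\sqrt p)^K\,m^{-1/n}.
\]
\end{theorem}

The proof is in Appendix~\ref{app-drop}. The critical spectral norm thus moves from $1$ to $\sqrt p$. With the standard choice $s=1$, any positive drop rate destroys uniform convergence at a depth logarithmic in $m$. This is compatible with the Dropout bound of \citet{than}, which concerns the deterministic test-time network under Frobenius constraints.

\section{Generalization of GANs}\label{sec-gan}

\emph{Further notations:} For distributions $P,Q$ on $\gX$, let $d_K(P,Q)=\sup_{h\in\gH_K}|\E_Ph-\E_Qh|$. This is the loss of a Wasserstein GAN with spectrally-normalized discriminators. It is at most the Wasserstein distance $\mathsf W(P,Q)$, which is the same supremum over all $1$-Lipschitz functions.

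Theorem~\ref{thm-main} gives the rate at which $d_K(P_x,\widehat P_x)$ vanishes. A fast rate is useful only if a small neural distance forces the distributions to be close. The next result, proved in Appendix~\ref{app-gan}, says how close.

\begin{theorem}[Discrimination at every depth]\label{thm-gan}
Let $K\ge2$, $\delta\in(0,1)$ and $\kappa=K/\log(1/\delta)$. For every $\eta>0$ and all distributions $P,Q$ on $\gX$,
\begin{equation}\label{compare}
\mathsf W(P,Q)\le2\delta+C_\eta\,\delta^{1-\gamma(\kappa)-\eta}\,d_K(P,Q).
\end{equation}
The exponent is sharp: as $\delta\to0$, uniformly in $K\ge2$,
\[
\inf\{d_K(P,Q):\mathsf W(P,Q)\ge\delta\}=\delta^{\gamma(\kappa)+o(1)}.
\]
\end{theorem}

Take $\delta=m^{-1/n}$, and use the triangle inequality for $d_K$ together with Theorem~\ref{thm-main}. This gives the following.

\begin{corollary}[Consistency of GANs]
Let $P_g$ be any generated distribution on $\gX$, possibly depending on the sample. Let $\epsilon_o=\E\,d_K(\widehat P_x,P_g)$ be its training loss, and let $\kappa=nK/\log m$ with $K\ge2$. For every $\eta>0$,
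\[
\E\,\mathsf W(P_x,P_g)\le C_\eta\,m^{\eta}\big(m^{-1/n}+m^{(\gamma(\kappa)-1)/n}\epsilon_o\big).
\]
\end{corollary}

Depth has cancelled from the statistical term. Its benefit appears in the second term, where a deeper discriminator gives the same guarantee from a larger training loss.

\section{Conclusion}\label{sec-conc}

The effect of depth on a spectrally-normalized family is governed by one function, the sharp Sobolev norm of the activation. Its Legendre transform (\ref{gamma}) gives both the generalization exponent and the discrimination exponent.

Our results concern uniform convergence in a fixed dimension, and do not address which networks an optimizer selects. The lower bounds use biases and unrestricted width. We have not found the best constants in the exponents of Theorem~\ref{thm-deep}, nor the exact power of $m$ in Theorem~\ref{thm-drop}.

\appendix

\section{The sharp norm of the activation}\label{app-sharp}

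Write $q=1+\eps$, $[\cdot]=[\cdot]_\eps$, and $\langle\cdot,\cdot\rangle$ for the associated inner product. Let $u_\pm=\max(\pm u,0)$, so that $\sigma(u)=u_+-\alpha u_-$. We first work on $\R$, with $0<\eps\le1/2$.

Away from the origin, the inverse Fourier transform of $|\xi|^{2q}$ is $c_q|x|^{-1-2q}$, where $c_q=\Gamma(2q+1)\sin(\pi\eps)/\pi>0$. Hence, for $f,g\in C_c^\infty(\R)$ with disjoint supports,
\begin{equation}\label{cross}
\langle f,g\rangle=c_q\iint\frac{f(x)g(y)}{|x-y|^{1+2q}}\,dx\,dy .
\end{equation}
Put
\[
B_q=\int_0^\infty\frac{y^{q-1/2}}{(1+y)^{1+2q}}dy=\frac{\Gamma(q+\frac12)^2}{\Gamma(2q+1)},\qquad D_q=\frac{\Gamma(q+\frac12)^2}{\pi}.
\]
Then
\begin{equation}\label{consts}
c_qB_q/D_q=\sin\pi\eps .
\end{equation}

The inequality in the next lemma is the classical Hardy inequality for fractional integrals \citep{hlp}. We include the proof because we also need the identity.

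\begin{lemma}\label{lem-half}
Let $f(x)=x^{q-1/2}A(\log x)$ for $x>0$ and $f(x)=0$ otherwise, where $A\in C_c^\infty(\R)$. Then
\[
[f]^2=\frac1{2\pi}\int\Big|\frac{\Gamma(q+\frac12+i\tau)}{\Gamma(\frac12+i\tau)}\Big|^2|\hat A(\tau)|^2d\tau\;\ge\;D_q\|A\|_2^2=D_q\int_0^\infty\frac{f^2}{x^{2q}}\,dx .
\]
\end{lemma}

\begin{proof}
Let $I^af(x)=\Gamma(a)^{-1}\int_0^x(x-y)^{a-1}f(y)dy$ and $g=I^{2-q}f''$. Then $g$ is supported in $(0,\infty)$ and $\hat g=(i\xi)^q\hat f$, so $\|g\|_2=[f]$. Also $f=I^qg$. With $G(t)=e^{t/2}g(e^t)$, this last identity reads
\[
A(t)=\frac1{\Gamma(q)}\int_0^1(1-y)^{q-1}y^{-1/2}\,G(t+\log y)\,dy .
\]
This is a convolution with a nonnegative integrable kernel. Its multiplier is $\Gamma(\frac12+i\tau)/\Gamma(q+\frac12+i\tau)$, which never vanishes and has its largest modulus, $D_q^{-1/2}$, at $\tau=0$. Since $\|G\|_2=\|g\|_2$, Plancherel's theorem gives the claim.
\end{proof}

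For a bounded interval $I=(a,b)$, define $\rho_I(x)=|x-a||x-b|/(b-a)$ on all of $\R$. As in \citet{loss}, we pass from the half-line to $I$ by a M\"obius map.

\begin{lemma}\label{lem-int}
For $f\in C_c^\infty(I)$ and $x\in I$,
\[
[f]^2\ge D_q\int_If^2\rho_I^{-2q},\qquad\int_{\R\setminus I}\frac{\rho_I(y)^{q-1/2}}{|x-y|^{1+2q}}dy=B_q\,\rho_I(x)^{-q-1/2}.
\]
\end{lemma}

\begin{proof}
By scaling, take $I=(0,1)$. Substitute $x=z/(1+z)$ and $y=z'/(1+z')$, so that
\[
\rho_I(x)=\frac{|z|}{(1+z)^2},\qquad dx=\frac{dz}{(1+z)^2},\qquad|x-y|=\frac{|z-z'|}{|1+z||1+z'|}.
\]
The integral over $\R\setminus I$ becomes
\[
(1+z)^{1+2q}\int_{-\infty}^0\frac{|z'|^{q-1/2}}{|z-z'|^{1+2q}}dz'=B_q(1+z)^{1+2q}z^{-q-1/2},
\]
which is the second claim.

For the first, let $F_q(z)=(1+z)^{2q-1}f(z/(1+z))\in C_c^\infty(0,\infty)$. We claim that
\[
\int|\xi|^{2q}\hat F_q(\xi)\hat F_q(-\xi)\,d\xi=\int|\xi|^{2q}\hat f(\xi)\hat f(-\xi)\,d\xi .
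\]
For $-1/2<q<0$, both sides are the same multiple of absolutely convergent double integrals with kernel $|x-y|^{-1-2q}$, and the substitution shows that they agree. Both sides are holomorphic in $\operatorname{Re}q>-1/2$, so they agree for our $q$. Thus $[f]=[F_q]$. Finally, $\int F_q^2z^{-2q}dz=\int f^2\rho_I^{-2q}dx$, and Lemma~\ref{lem-half} applies.
\end{proof}

The next lemma is the key step. It says that no pattern of sign changes is worse than a single one.

\begin{lemma}\label{lem-angle}
Let $0<\eps<1/2$, and let $u$ be continuous, compactly supported and piecewise linear with finitely many pieces. Then
\[
0\le\langle u_+,u_-\rangle=c_q\iint\frac{u_+(x)u_-(y)}{|x-y|^{1+2q}}dx\,dy\le\sin(\pi\eps)\,[u_+][u_-].
\]
\end{lemma}

\begin{proof}
The set $\{u\ne0\}$ has finitely many components $I$. Put $u_I=|u|\mathbf 1_I$, which lies in $H^q$ because $q<3/2$. Shrinking $u_I$ toward the center of $I$ and mollifying gives approximations in $C_c^\infty(I)$. They converge in $H^q$ and uniformly, and are bounded by a fixed multiple of $\operatorname{dist}(x,\R\setminus I)$. So the Hardy inequality of Lemma~\ref{lem-int} holds for $u_I$. Formula (\ref{cross}) holds for $u_I,u_J$ with $I\ne J$, by dominated convergence and $q<3/2$.

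All the products $\langle u_I,u_J\rangle$ are therefore nonnegative. Let $\rho=\rho_I$ on each component $I$. Then
\begin{equation}\label{hardy}
[u_\pm]^2\ge\sum_{I\subset\{\pm u>0\}}[u_I]^2\ge D_q\int u_\pm^2\rho^{-2q}.
\end{equation}

If $y$ lies in a component $J\neq I$, then
\[
\rho_J(y)\le\operatorname{dist}(y,\partial J)\le\operatorname{dist}(y,I)\le\rho_I(y).
\]
With $\phi=\rho^{q-1/2}$, Lemma~\ref{lem-int} now gives, for $x\in I$,
\[
\frac1{\phi(x)}\int_{\{u\ne0\}\setminus I}\frac{\phi(y)}{|x-y|^{1+2q}}dy\le B_q\,\rho(x)^{-2q}.
\]
Write $u_+(x)u_-(y)$ as the product of $u_+(x)\sqrt{\phi(y)/\phi(x)}$ and $u_-(y)\sqrt{\phi(x)/\phi(y)}$. The Cauchy--Schwarz inequality on $\{u>0\}\times\{u<0\}$ yields
\[
\iint\frac{u_+(x)u_-(y)}{|x-y|^{1+2q}}dx\,dy\le B_q\Big(\int u_+^2\rho^{-2q}\Big)^{1/2}\Big(\int u_-^2\rho^{-2q}\Big)^{1/2}.
\]
Combining this with (\ref{hardy}) and (\ref{consts}) finishes the proof.
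\end{proof}

\begin{proof}[Proof of the inequality in Theorem~\ref{thm-sharp}]
We also prove, for later use, that
\begin{equation}\label{interaction}
\iint_{\R^n\times\R^n}\frac{u_+(x)u_-(y)}{|x-y|^{n+2q}}dx\,dy\le C_\eps[u]^2 .
\end{equation}

First take $u$ as in Lemma~\ref{lem-angle}. Equation (\ref{Lambda}) implies
\[
(\Lambda^2-1)(\Lambda^2-\alpha^2)=(\Lambda^2-\alpha)^2-\Lambda^2(1-\alpha)^2=(\Lambda^2-\alpha)^2\sin^2\pi\eps .
\]
Expanding the two seminorms, we obtain
\begin{equation}\label{square}
\begin{split}
\Lambda^2[u]^2-[\sigma(u)]^2={}&\Big(\sqrt{\Lambda^2-1}\,[u_+]-\sqrt{\Lambda^2-\alpha^2}\,[u_-]\Big)^2\\
&+2(\Lambda^2-\alpha)\Big(\sin(\pi\eps)[u_+][u_-]-\langle u_+,u_-\rangle\Big),
\end{split}
\end{equation}
which is nonnegative. The case $\alpha=0$, applied to $\pm u$, gives $[u_\pm]\le[u]/\cos\pi\eps$. Together with Lemma~\ref{lem-angle}, this proves (\ref{interaction}) for such $u$.

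Next let $u=b+v$, with $b$ constant and $v$ as in Lemma~\ref{lem-angle}. Let $\chi\ge0$ be a trapezoid equal to $1$ near $0$, and let $\chi_R=\chi(\cdot/R)$. For large $R$,
\[
\sigma(v+b\chi_R)=\sigma(u)-\sigma(b)+\sigma(b)\chi_R .
\]
Since $[\chi_R]=R^{1/2-q}[\chi]\to0$, both inequalities pass to $u$, using Fatou's lemma for (\ref{interaction}).

Such functions $v$ are dense in $H^q(\R)$. If $v_j\to v$ in $H^q$, then $v_j\to v$ uniformly and $\sigma(b+v_j)-\sigma(b)\to\sigma(b+v)-\sigma(b)$ in $L^2$. Fatou's lemma extends both inequalities to $\R+H^q(\R)$.

In dimension $n$, apply them on the lines $y+\R\theta$, and integrate over $y\in\theta^\perp$ and $\theta\in S^{n-1}$. We have
\[
\int_{\theta^\perp}[v(y+\cdot\,\theta)]^2dy=(2\pi)^{-n}\int|\theta\cdot\xi|^{2q}|\hat v|^2d\xi,
\]
whose integral over $\theta$ is a fixed multiple of $[v]^2$. By polar coordinates, the one-dimensional left sides of (\ref{interaction}) integrate to a fixed multiple of the $n$-dimensional one.
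\end{proof}

For sharpness, extend $\Lambda$ by $\Lambda(\eps)=1$ for $\eps<0$ and $\Lambda(1/2)=\infty$. On $C_c^\infty(\R)$, the seminorm $[\cdot]_\eps$ is finite for all $\eps>-3/2$.

\begin{lemma}\label{lem-test}
Let $-3/2<\eps\le1/2$ and $0<\lambda<\Lambda(\eps)$. There is $u$ with $u,\sigma(u)\in C_c^\infty(\R)$ and $[\sigma(u)]_\eps>\lambda[u]_\eps$.
\end{lemma}

\begin{proof}
For $\eps\le0$, take any nonzero $u\ge0$. For $\eps>0$, take $f$ as in Lemma~\ref{lem-half} with $A(t)=\chi(t/R)$, where $0\le\chi\in C_c^\infty$ is nonzero. Let $\check f(x)=f(-x)$.

The Gamma quotient in Lemma~\ref{lem-half} is continuous and grows polynomially, so $[f]^2\sim D_q\|A\|_2^2$ as $R\to\infty$. By (\ref{cross}),
\[
\langle f,\check f\rangle=c_q\iint\frac{A(t)A(t')}{(2\cosh\frac{t-t'}2)^{1+2q}}dt\,dt'\sim c_qB_q\|A\|_2^2 .
\]
Hence $\langle f,\check f\rangle/[f]^2\to\sin\pi\eps$.

Put $u=f-a\check f$ with $a>0$, so that $\sigma(u)=f-\alpha a\check f$ is smooth. If $\eps<1/2$, choose $a^2=(\Lambda^2-1)/(\Lambda^2-\alpha^2)$. Then (\ref{square}) is $o([f]^2)$, while $[u]^2/[f]^2\to1+a^2-2a\sin\pi\eps>0$. So $[\sigma(u)]/[u]\to\Lambda$. If $\eps=1/2$, choose $a=1$. Then $[u]/[f]\to0$ and $[\sigma(u)]/[f]\to1-\alpha>0$.
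\end{proof}

This proves that the constant in Theorem~\ref{thm-sharp} is optimal for $n=1$. For $n>1$, use $u(x_1)\chi(x'/R)$ with $0\le\chi\in C_c^\infty(\R^{n-1})$, and let $R\to\infty$.

\section{Proofs of the upper bounds}\label{app-upper}

Put $L=(\log m)/n$ and $\delta=e^{-L}=m^{-1/n}$. We use the classical fact that $\E\,\mathsf W(P_x,\widehat P_x)\le C\delta$ for distributions on $\gX$ when $n\ge3$ \citep{dudley}.

\begin{lemma}\label{lem-upper}
For $0\le\eps<1/2$ and all $K$, we have $\Gap(\gH_K)\le C_\eps\,\Lambda(\eps)^K\delta^{1+\eps}$.
\end{lemma}

\begin{proof}
The case $\eps=0$ is the fact just quoted. Let $\eps>0$, $q=1+\eps$ and $\Lambda=\Lambda(\eps)$.

\emph{Step 1: smoothness.} Fix $\Psi\in C_c^\infty(\R^n;\R^n)$ with $\Psi(x)=x$ for $|x|\le2$, and replace $h_0$ by $\Psi$. The network is unchanged on $\gX$, and every neuron is now constant outside a fixed ball. Write $z_k=W_kh_{k-1}+b_k$. For vector-valued functions, let $[\cdot]^2$ be the sum over coordinates.

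Since $\|W_k\|\le1$, we have $[z_k]\le[h_{k-1}]$. Theorem~\ref{thm-sharp} gives $[h_k]\le\Lambda[z_k]$. Hence $[z_k]\le C\Lambda^{k-1}$ and $[h]\le C\Lambda^K$. Subtract a constant so that $h$ has compact support, which does not affect the gap. As $h$ is $C$-Lipschitz, $\|h\|_2\le C$. So $\|h\|_{H^q}\le C\Lambda^K$.

\emph{Step 2: low frequencies.} Let $\varphi$ be an even smooth probability density supported in the unit ball, and let $\varphi_r=r^{-n}\varphi(\cdot/r)$. The Fourier transform of $\widehat P_x-P_x$ has second moment at most $1/m$ at every frequency. By the Cauchy--Schwarz and Jensen inequalities, and since $2q<3\le n$,
\begin{equation}\label{low}
\E\sup_h\big|(\E_{\widehat P_x}-\E_{P_x})(h*\varphi_r)\big|\le C\Lambda^K\Big(\frac1m\int\frac{|\hat\varphi(r\xi)|^2}{|\xi|^{2q}}d\xi\Big)^{1/2}\le C_\eps\Lambda^K\frac{r^{q-n/2}}{\sqrt m}.
\end{equation}
The constant here is uniform over $\eps\le1/4$. For $r=\delta$ the bound is $C_\eps\Lambda^K\delta^q$.

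Since $|1-\hat\varphi(\xi)|\le C|\xi|^q$ and the density is bounded, we also have
\[
\E_{P_x}|h-h*\varphi_\delta|\le C\|h-h*\varphi_\delta\|_2\le C\Lambda^K\delta^q .
\]

\emph{Step 3: high frequencies at the sample points.} The $H^q$ norm does not control point values, so we use the layers again. Partition $\R^n$ into cubes of side $\delta$. Let $Y\subset\gX$ have at most one point in each cube, and put
\[
\|g\|_Y^2=\sum_{y\in Y}|g(y)|^2,\qquad e_k=\|h_k-h_k*\varphi_\delta\|_Y .
\]
Then $e_0=0$, because $\varphi$ is even. For a scalar function $u$,
\[
\sigma(u)*\varphi_\delta-\sigma(u*\varphi_\delta)=(1-\alpha)\min(u_+*\varphi_\delta,\;u_-*\varphi_\delta).
\]
The square of the minimum is at most the product of its two arguments. At a point $y$, this product is at most
\[
C\delta^{2q-n}\iint_{B(y,\delta)^2}\frac{u_+(x)u_-(x')}{|x-x'|^{n+2q}}dx\,dx' .
\]
The balls $B(y,\delta)$, $y\in Y$, have bounded overlap. Summing over $Y$ and over the coordinates of $z_k$, and using (\ref{interaction}), we get
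\[
e_k\le\|\sigma(z_k)-\sigma(z_k*\varphi_\delta)\|_Y+C_\eps\delta^{q-n/2}[z_k]\le e_{k-1}+C_\eps\delta^{q-n/2}\Lambda^{k-1}.
\]
Since $\Lambda>1$, it follows that $\|h-h*\varphi_\delta\|_Y\le e_K\le C_\eps\Lambda^K\delta^q\sqrt m$.

Let $Y_j$ consist of the $j$th sample point of each cube that has one. Then
\[
\E_{\widehat P_x}|h-h*\varphi_\delta|\le C_\eps\Lambda^K\delta^q\,m^{-1/2}\sum_j|Y_j|^{1/2}.
\]
If $N_D$ is the number of sample points in a cube $D$, then
\[
\Big(\sum_j|Y_j|^{1/2}\Big)^2\le C\sum_jj^2|Y_j|\le C\sum_DN_D^3 .
\]
Each $N_D$ is binomial with bounded mean, so $\E N_D^3\le C\,\E N_D$. Thus $\E\sum_j|Y_j|^{1/2}\le C\sqrt m$. Adding the three contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm-main}]
Given $\eps\in[0,1/2)$, round it down to a multiple of $\eta$ and apply Lemma~\ref{lem-upper}. Only finitely many constants occur, and $\Lambda$ is increasing. Therefore
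\[
\Gap(\gH_K)\le C_\eta\Lambda(\eps)^K\delta^{1+\eps-\eta}=C_\eta\delta^{1+\eps-\kappa\log\Lambda(\eps)-\eta}.
\]
Now optimize over $\eps$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm-deep}]
Take $\eps=L/(2\pi^2K)\le1/4$. Since $-\log\cos x\le x^2$ on $[0,\pi/4]$, we have $\Lambda^K\delta^\eps\le\vartheta$, where $\vartheta=e^{-L^2/(4\pi^2K)}$. On $\gX$ we have $|h-h*\varphi_r|\le r$ for $r\le1$. Taking $r=a\delta$ with $a\le1$ in (\ref{low}) gives
\[
\Gap(\gH_K)\le2a\delta+C\delta\vartheta a^{1-n/2}.
\]
The choice $a=\vartheta^{2/n}$ gives $\Gap(\gH_K)\le C\delta\vartheta^{2/n}$.
\end{proof}

\section{Proofs of the lower bounds}\label{app-lower}

\subsection{Wide layers and their spectra}

For a real Hilbert space $V$, let $\gA_k(V)$ be the uniform closure on $\gX$ of the maps $Wh_k+b$. Here $h_k$ is the $k$th layer of a finite network with spectral norms at most one, $W$ is a linear map into $V$ of norm at most one, and $b\in V$. Thus $\gA_K(\R)$ is the closure of $\gH_K$, and has the same gap and the same neural distance. A layer with a large bias passes a bounded input unchanged, so $\gA_k(V)\subset\gA_{k+1}(V)$.

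Below, $\mu$ ranges over finitely supported signed measures on $\gX$ of total mass zero. For $g:\gX\to V$, put $Q_g(\mu)=\|\int g\,d\mu\|^2$.

\begin{lemma}\label{lem-rules}
Let $g\in\gA_k(V)$.
\begin{enumerate}
\item If $g':\gX\to V'$ satisfies $Q_{g'}\le Q_g$, then $g'\in\gA_k(V')$.
\item If $V=L^2(\Omega)$ for a measure space $\Omega$, then $\sigma(g)\in\gA_{k+1}(V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The map $\int g\,d\mu\mapsto\int g'd\mu$ is a well-defined linear contraction on a subspace of $V$. Extend it to a contraction $W$ on $V$. Then $g'(x)=W(g(x)-g(0))+g'(0)$.

(2) Since $\sigma$ is $1$-Lipschitz, we may assume $g=Wh_k+b$. For disjoint sets $\Omega_1,\dots,\Omega_N$ of finite positive measure, let $J:\R^N\to V$ be the isometry sending $e_i$ to $\mathbf 1_{\Omega_i}/|\Omega_i|^{1/2}$. The range of $g$ is compact, so the sets can be chosen to make $JJ^*g$ uniformly as close to $g$ as we wish. By positive homogeneity, $\sigma(JJ^*g)=J\sigma(J^*Wh_k+J^*b)$, which has the required form.
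\end{proof}

Let $d\theta$ be the uniform probability measure on $S^{n-1}$. For $E:\R\to[0,\infty)$, define
\[
Q^E(\mu)=\int_{S^{n-1}}\int_\R|\hat\mu(e^t\theta)|^2\,e^{-2t}E(t)\,dt\,d\theta .
\]
One may read $E(t)$ as the gradient energy of a layer at frequency $e^t$.

\begin{definition}
A spectrum $E$ is \textbf{$k$-attainable} if $Q^E\le Q_g$ for some $V$ and some $g\in\gA_k(V)$.
\end{definition}

\begin{lemma}[First layer]\label{lem-first}
The spectrum $c\min(e^{5t/2},e^{-t})$ is $1$-attainable.
\end{lemma}

\begin{proof}
Give $S^{n-1}\times[-2,2]$ the uniform probability measure. By Lemma~\ref{lem-rules}, the map $g(x)(\theta,b)=\sigma(\theta\cdot x-b)$ lies in $\gA_1$.

Fix $\theta$, and put $F(b)=\int(\theta\cdot x-b)_+d\mu$ and $M=\int\theta\cdot x\,d\mu$. Then $F=M$ for $b\le-1$, and $F=0$ for $b\ge1$. Also $F''=\mu_\theta$, the image of $\mu$ under $x\mapsto\theta\cdot x$. The function $F_\sigma=\int g\,d\mu=\alpha M+(1-\alpha)F$ equals $M$ on $[-2,-1]$. Hence
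\[
M^2+\int_{-2}^2F^2\le C\int_{-2}^2F_\sigma^2 .
\]

Let $\chi$ be a fixed smooth function that vanishes on $(-\infty,-2]$ and equals $1$ on $[-1,\infty)$. Then $(F\chi)''=\mu_\theta+M\chi''$, so $|\hat\mu(\xi\theta)|\le\xi^2|\widehat{F\chi}(\xi)|+C|M|$. By Plancherel's theorem,
\[
\int_0^\infty|\hat\mu(\xi\theta)|^2\min(\xi^{-1/2},\xi^{-4})\,d\xi\le C\int_{-2}^2F_\sigma^2 .
\]
Substitute $\xi=e^t$ and average over $\theta$.
\end{proof}

\subsection{A travelling spectrum}

For $v>0$, let
\[
\ell(v)=\sup_{0\le\eps<1/2}\{\eps v-\log\Lambda(\eps)\}\ge0,\qquad\text{so that}\qquad\kappa\,\ell(1/\kappa)=\gamma(\kappa)-1 .
\]
For $\beta>0$, let
\[
E_\beta(t)=e^{5t/2}(1+e^{\beta t})^{-7/(2\beta)}\le\min(e^{5t/2},e^{-t}).
\]
The next lemma is the core of the lower bound. It uses a ridgelet decomposition \citep{candes}, and is in the spirit of travelling subsolutions for monotone recursions \citep{weinberger}.

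\begin{lemma}\label{lem-wave}
For all $v,\eta>0$ there is $\beta>0$ with the following property. For all $a>0$, $t_0\in\R$ and $k$, if $aE_\beta(\cdot-t_0)$ is $k$-attainable, then
\[
a\,e^{-2\ell(v)-5\eta}\,E_\beta(\cdot-t_0-v)
\]
is $(k+1)$-attainable.
\end{lemma}

\begin{proof}
\emph{Step 1: the spectrum of a family of neurons.} For $f\in C_c^\infty(\R)$, put $M_f(\tau)=e^{3\tau}|\hat f(e^\tau)|^2/\pi$. Then
\begin{equation}\label{laplace}
\int e^{2\eps\tau}M_f(\tau)\,d\tau=[f]_\eps^2\qquad(\eps>-3/2).
\end{equation}
Let $\nu\ge0$ satisfy $\int e^{-2t}\nu(t)dt<\infty$. Consider the map
\[
g_{f,\nu}(x)(\theta,t,b)=e^{-t}f(e^t\theta\cdot x-b),
\]
with values in $L^2(S^{n-1}\times\R\times\R,\;d\theta\,\nu(t)dt\,db)$. Plancherel's theorem in $b$ gives
\[
\int\Big(\int g_{f,\nu}\,d\mu\Big)^2db=\int|\hat\mu(e^{t+\tau}\theta)|^2e^{-2(t+\tau)}M_f(\tau)\,d\tau .
\]
Therefore
\begin{equation}\label{spec}
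Q_{g_{f,\nu}}=Q^{\nu*M_f},\qquad\text{and}\qquad\sigma(g_{f,\nu})=g_{\sigma(f),\nu}\quad\text{by homogeneity.}
\end{equation}

\emph{Step 2: finitely many shapes.} Let $T=[-5/4,1/2]$. For every $\eps\in T$, we have $e^{\eps v-\ell(v)-\eta}<\Lambda(\eps)$. Apply Lemma~\ref{lem-test} at each $\eps\in T$. The seminorms are continuous in $\eps$, and $T$ is compact. So there are finitely many nonzero $u_j$ with $u_j,\sigma(u_j)\in C_c^\infty(\R)$, and a continuous partition of unity $(\chi_j)$ on $T$, such that
\[
[\sigma(u_j)]_\eps^2\ge e^{2\eps v-2\ell(v)-2\eta}\,[u_j]_\eps^2\qquad\text{whenever }\chi_j(\eps)>0 .
\]
The functions $\omega_j(\eps)=\chi_j(\eps)/[u_j]_\eps^2$ are continuous on $T$, and satisfy
\begin{equation}\label{partition}
\sum_j\omega_j(\eps)[u_j]_\eps^2=1,\qquad\sum_j\omega_j(\eps)[\sigma(u_j)]_\eps^2\ge e^{2\eps v-2\ell(v)-2\eta}.
\end{equation}
None of these choices depends on $\beta$.

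\emph{Step 3: matching the shape to the local slope.} Write $E=E_\beta$, and define $\eps(t)$ by $(\log E)'(t)=-2\eps(t)$. Then $\eps(t)\in T$ and $|\eps'(t)|\le\beta$. Hence
\begin{equation}\label{slow}
\Big|\log\frac{E(t-\tau)}{E(t)}-2\eps(t)\tau\Big|\le\beta\tau^2,\qquad\frac{E(t-\tau)}{E(t)}\le\max(e^\tau,e^{-5\tau/2}).
\end{equation}
Put $\nu_j(t)=\omega_j(\eps(t))E(t)$, and note that $\int e^{-2t}\nu_j\,dt<\infty$. For a fixed $f\in C_c^\infty(\R)$, (\ref{laplace}) gives
\[
\frac{(\nu_j*M_f)(t)}{E(t)}-\omega_j(\eps(t))[f]^2_{\eps(t)}=\int\Big(\omega_j(\eps(t-\tau))\frac{E(t-\tau)}{E(t)}-\omega_j(\eps(t))e^{2\eps(t)\tau}\Big)M_f(\tau)\,d\tau .
\]
For each $\tau$, the supremum over $t$ of the absolute value of the bracket tends to zero as $\beta\to0$. This follows from (\ref{slow}) and the uniform continuity of $\omega_j$. The same supremum is bounded by a fixed multiple of $\max(e^\tau,e^{-5\tau/2})$, which is integrable against $M_f$. So the difference tends to zero uniformly in $t$.

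By (\ref{partition}) and (\ref{slow}), for small enough $\beta$ and all $t$,
\begin{align}
\sum_j(\nu_j*M_{u_j})(t)&\le e^\eta E(t),\label{in}\\
\sum_j(\nu_j*M_{\sigma(u_j)})(t)&\ge e^{2\eps(t)v-2\ell(v)-3\eta}E(t)\ge e^{-2\ell(v)-4\eta}E(t-v).\label{out}
\end{align}

\emph{Step 4: one layer.} Let $g$ be the direct sum of the maps $g_{u_j,\tilde\nu_j}$, where $\tilde\nu_j=ae^{-\eta}\nu_j(\cdot-t_0)$. By (\ref{spec}) and (\ref{in}), $Q_g\le Q^{aE(\cdot-t_0)}$. Lemma~\ref{lem-rules} gives $g\in\gA_k$, and then $\sigma(g)\in\gA_{k+1}$. By (\ref{spec}) and (\ref{out}), $\sigma(g)$ attains the claimed spectrum.
\end{proof}

In the rest of the construction, $L\ge0$ is a free parameter. Call $a>0$ an \emph{amplitude for $(K,L)$} if the spectrum $a^2e^{-3|t-L|}$ is $(K-1)$-attainable. Put
\[
\Phi(K,L)=\sup_{0\le\eps<1/2}\{\eps L-K\log\Lambda(\eps)\}.
\]
This function is nondecreasing and $\frac12$-Lipschitz in $L$. For $L>0$ it equals $L(\gamma(K/L)-1)$.

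\begin{lemma}\label{lem-amp}
For $K\ge2$ and $L\ge0$, the following are amplitudes for $(K,L)$:
\begin{enumerate}
\item $c\,e^{-L/2}$;
\item $c_\eta\,e^{-\Phi(K,L)-\eta L}$, for every $\eta>0$;
\item $c\,e^{-CL^2/K}$, for ReLU and $L\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\log E$ is $3$-Lipschitz, then $E(t)\ge E(L)e^{-3|t-L|}$. So if such an $E$ is $(K-1)$-attainable, then $\sqrt{E(L)}$ is an amplitude. With Lemma~\ref{lem-first}, this gives (1).

(2) The case $L=0$ follows from (1), so let $L>0$. Choose $0=\kappa_0<\dots<\kappa_N$ such that $\gamma$ varies by at most $\eta/2$ on each $[\kappa_i,\kappa_{i+1}]$ and on $[\kappa_N,\infty)$. Let $\kappa_i$ be the largest of these numbers that is at most $K/L$. It suffices to find the amplitude $c_\eta e^{-L(\gamma(\kappa_i)-1+\eta/2)}$. For $i=0$, this follows from (1).

For $i>0$, put $v=1/\kappa_i$, and take $\beta$ from Lemma~\ref{lem-wave} with $\eta v/5$ in place of $\eta$. Let $k=\max(\lfloor\kappa_iL\rfloor-2,0)$, so that $k\le K-2$ and $0\le L-kv\le3v$. By Lemma~\ref{lem-first} and $k$ applications of Lemma~\ref{lem-wave}, the spectrum
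\[
c\,e^{-k(2\ell(v)+\eta v)}E_\beta(t-kv)
\]
is $(K-1)$-attainable. Its logarithm is $3$-Lipschitz. Its value at $t=L$ is at least $c_\eta e^{-2L(\gamma(\kappa_i)-1)-\eta L}$, because only finitely many pairs $(v,\beta)$ occur. This proves (2).

(3) We use the folding construction of \citet{telgarsky}, and carry out each fold by small rotations. Rotations are also the mechanism in the universality theorem of \citet{goujon}.

On a bounded set, one ReLU layer can project $\R^2$ onto a half-plane. In rotated coordinates, this is the map $(y_1,y_2)\mapsto(\sigma(y_1+B)-B,\sigma(y_2))$, where $B$ bounds the input. Let $\mathbf e(\phi)=(\cos\phi,\sin\phi)$, and embed $z\in\R$ isometrically as $z_+\mathbf e(\pi/2)+z_-\mathbf e(-\pi/2)$. Let $J\ge2$. One projection turns one of the two rays toward $\mathbf e(0)$ by the angle $\pi/(2J)$, multiplies it by $\cos(\pi/(2J))$, and leaves the other ray fixed. After $2J$ layers we obtain $\lambda_J|z|\,\mathbf e(0)$, where
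\[
\lambda_J=\cos^J(\pi/(2J))\ge e^{-\pi^2/(4J)}.
\]
Apply this at every point of a measure space $\Omega$, using Lemma~\ref{lem-rules}. If $g\in\gA_k(L^2(\Omega))$ and all the $|g(x)|$ are bounded by one function in $L^2(\Omega)$, then $\lambda_J|g|\in\gA_{k+2J}(L^2(\Omega))$.

Let $S(y)=\operatorname{dist}(y,2\mathbb Z)$ and $j=\lceil\log_2(e^L+2)\rceil\le CL$. On $[-2^j,2^j]$, the function $S$ is a composition of $j+1$ folds:
\[
y\mapsto|y|,\quad y\mapsto|y-2^{j-1}|,\quad\dots,\quad y\mapsto|y-2|,\quad y\mapsto1-|y-1| .
\]
Put $J=\lfloor(K-1)/(2j+2)\rfloor$. If $J<2$, then $K\le CL$, and (3) follows from (1).

Otherwise, let $\nu(t)=3e^{3(t-L)}\mathbf 1_{t\le L}$, and use the probability measure $d\theta\,\nu(t)dt\,db/2$ with $b\in[0,2]$. The function $e^{-t}$ is square integrable, so $x\mapsto\theta\cdot x-be^{-t}$ lies in $\gA_0$. Folding it $j+1$ times shows that
\[
g(x)(\theta,t,b)=\lambda_J^{j+1}e^{-t}S(e^t\theta\cdot x-b)
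\]
lies in $\gA_{K-1}$. The Fourier series $S(y)=\frac12-\frac4{\pi^2}\sum_{r\text{ odd}}r^{-2}\cos(\pi ry)$ gives $Q_g=Q^E$, where
\[
E(t)=\lambda_J^{2j+2}\,\frac8{\pi^2}\sum_{r\text{ odd}}r^{-2}\nu(t-\log(\pi r))\ge c\,\lambda_J^{2j+2}\min(e^{3(t-L)},e^{-(t-L)}).
\]
Since $\lambda_J^{j+1}\ge e^{-CL^2/K}$, this proves (3).
\end{proof}

\subsection{From high frequencies to the sample}

The last hidden layer turns energy at frequency $e^L$ into bumps of width $e^{-L}$. Rectifying a matrix of signs in this way is close to the lower bound construction of \citet{vardi}.

\begin{lemma}\label{lem-read}
Let $a$ be an amplitude for $(K,L)$, and let $\delta=e^{-L}$. Let $\psi_1,\dots,\psi_N\in C_c^\infty(\R^n)$ be nonnegative, with disjoint supports and $\|\psi_i(\delta\,\cdot)\|_{H^{n+2}}\le M$. Then
\[
cM^{-1}a\delta\sum_i\psi_i\in\gA_K(\R),
\]
where $c$ does not depend on $N$.
\end{lemma}

\begin{proof}
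For a unit vector $y\in\R^N$, let $f=\sum_iy_i\psi_i$. The supports are disjoint, so $\|f(\delta\,\cdot)\|_{H^{n+2}}\le M$. By the Cauchy--Schwarz inequality on the Fourier side,
\[
\delta^2\Big(\int f\,d\mu\Big)^2\le CM^2\int\frac{|\hat\mu(\xi)|^2\,\delta^{n+2}}{(1+\delta|\xi|)^{2n+4}}d\xi\le CM^2\,Q^{e^{-3|\cdot-L|}}(\mu).
\]
The last step uses polar coordinates and $e^{(n+2)\tau}(1+e^\tau)^{-2n-4}\le e^{-3|\tau|}$. Maximizing over $y$ bounds $\delta^2\sum_i(\int\psi_i\,d\mu)^2$ by the same quantity.

Give $\{-1,1\}^N$ the uniform probability measure, and let $g(x)(\zeta)=c'M^{-1}a\delta\sum_i\zeta_i\psi_i(x)$. For a small constant $c'$, the bound above and Lemma~\ref{lem-rules} give $g\in\gA_{K-1}$ and $\sigma(g)\in\gA_K$. Averaging over $\zeta$ is a linear functional of norm one. At each $x$ at most one $\psi_i$ is nonzero, so the average of $\sigma(g(x))$ is $\frac{1-\alpha}2c'M^{-1}a\delta\sum_i\psi_i(x)$.
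\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm-main} and~\ref{thm-deep}]
Let $L=(\log m)/n$ and $\delta=e^{-L}$. Choose $r=c\delta$ so that every ball of radius $2r$ has $P_x$-mass at most $1/(4m)$. Call a sample point isolated if no other sample point is within distance $2r$. Each point is isolated with probability at least $3/4$.

Fix a smooth $\psi$ supported in the unit ball, with $0\le\psi\le\psi(0)=1$. Let $f$ be the sum of $\psi((x-x_i)/r)$ over the isolated points $x_i$. The expectation of $\E_{\widehat P_x}f$ is at least $3/4$, while $\E_{P_x}f\le1/4$. Lemma~\ref{lem-read} applies with $M\le C$. Hence, for every amplitude $a$ for $(K,L)$,
\begin{equation}\label{gaplower}
\Gap(\gH_K)\ge c\,a\,\delta .
\end{equation}
Parts (2) and (3) of Lemma~\ref{lem-amp} give the two theorems.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-arccos}]
By Theorem~\ref{thm-main}, $\Gap(\gH_K(s))=\delta^{\gamma(\kappa)-\kappa\log s+o(1)}$, uniformly in $K$. Taking $\eps_s=\frac1\pi\arccos s$ in (\ref{gamma}) gives $\gamma(\kappa)-\kappa\log s\ge1+\eps_s$ for every $\kappa$. Equality holds when $\eps_s$ maximizes the concave function $\eps+\kappa\log\cos\pi\eps$. This happens at $\kappa=1/(\pi\tan\pi\eps_s)=s/(\pi\sqrt{1-s^2})$.
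\end{proof}

\section{Proof for Dropout}\label{app-drop}

\begin{proof}[Proof of Theorem~\ref{thm-drop}]
By homogeneity, take $s=1$. Run two inputs with the same masks. Each layer multiplies the expected squared distance between them by at most $1/p$. So the averaged output is $p^{-K/2}$-Lipschitz. This gives both upper bounds.

For the lower bounds, let $T=K-3\ge1$. We show that $(2\pi)^{-1/2}p^{-T/2}f$ lies in the closure of $\gH_K^p(1)$ for every $f\in\gH_2$. Output biases are free, so we may assume $f\ge0$ on $\gX$.

Replace each neuron of $f$ by $N$ copies, each scaled by $N^{-1/2}$. The weights become $W_1\otimes\mathbf 1/\sqrt N$, $W_2\otimes\mathbf 1\mathbf 1^\top/N$ and $w\otimes\mathbf 1/\sqrt N$, with unchanged norms. Under Dropout, this network computes the original one with each neuron multiplied by an average of $N$ independent bounded variables of mean one. Its random output $f_N$ therefore satisfies $\E\sup_\gX|f_N-f|\to0$ as $N\to\infty$.

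Next add a layer of $M$ neurons, each equal to $\sigma(f_N)/\sqrt M$, followed by $T-1$ layers with identity weights. After the $T$ masks, the $i$th neuron equals $\sigma(f_N)M^{-1/2}p^{-T}Z_i$, where the $Z_i$ are independent Bernoulli variables of mean $p^T$.

The last hidden layer has the rows $2^{-M/2}\zeta^\top$ for $\zeta\in\{-1,1\}^M$. This matrix is an isometry. All output weights are $2^{-M/2}$. The averaged output is
\[
\E\,\sigma(f_N(x))\cdot p^{-T}\,\E\Big(M^{-1/2}\sum_{i=1}^M\zeta_iZ_i\Big)_+ ,
\]
with $\zeta$ uniform. By the central limit theorem and uniform integrability, this tends uniformly to $(2\pi)^{-1/2}p^{-T/2}f(x)$ as $N,M\to\infty$.

Taking $f(x)=x_1+1$ gives the bound on Lipschitz constants. The bound on the gap follows from $\Gap(\gH_2)\ge cm^{-3/(2n)}$, which is (\ref{gaplower}) with Lemma~\ref{lem-amp}(1).
\end{proof}

\section{Proof for GANs}\label{app-gan}

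\begin{proof}[Proof of Theorem~\ref{thm-gan}]
Let $f$ be $1$-Lipschitz on $\gX$ with $f(0)=0$, and extend it to a $1$-Lipschitz function on $\R^n$. Put $L=\log(1/\delta)$, $J=\lceil L\rceil$ and $r_j=e^{-j}$. With $\varphi$ as in Appendix~\ref{app-upper}, define
\[
f_0=f*\varphi_1,\qquad f_j=f*\varphi_{r_j}-f*\varphi_{r_{j-1}}\quad(j\ge1).
\]
Then $|f-\sum_{j\le J}f_j|\le\delta$. On the ball of radius $1+2\sqrt n$, the derivatives of $f_j$ of order $k\le n+2$ are bounded by $C_0r_j^{1-k}$, for a constant $C_0$.

Take a smooth $\chi\ge0$, compactly supported in $(-1,1)^n$, whose integer translates sum to one. Consider the functions
\[
\psi_i(x)=\big(f_j(x)/r_j+C_0\big)\,\chi(x/r_j-i),\qquad i\in\mathbb Z^n,
\]
keeping only those $i$ for which the support of the cutoff meets $\gX$. They are nonnegative, satisfy $\|\psi_i(r_j\,\cdot)\|_{H^{n+2}}\le C$, and sum to $f_j/r_j+C_0$ on $\gX$. Within each of the $2^n$ parity classes of $i$, their supports are disjoint. Applying Lemmas~\ref{lem-read} and~\ref{lem-amp}(2) to each class gives
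\[
|\E_Pf_j-\E_Qf_j|\le C_\eta\,e^{\Phi(K,j)+\eta j}\,d_K(P,Q).
\]
Sum over $j\le J$, and use $\Phi(K,j)\le\Phi(K,L)+\frac12$ and $e^{\Phi(K,L)}=\delta^{1-\gamma(\kappa)}$. This proves (\ref{compare}).

For sharpness, note that multiplying $\delta$ by a constant changes $\Phi(K,L)$ by $O(1)$, uniformly in $K$. If $\mathsf W(P,Q)\ge\delta$, then (\ref{compare}) with $\delta/4$ in place of $\delta$ gives $d_K(P,Q)\ge c_\eta\delta^{\gamma(\kappa)+\eta}$.

Conversely, let $P$ be uniform on $\gX$, and let $m=\lfloor\frac12(2\delta)^{-n}\rfloor$. Any $m$ balls of radius $2\delta$ cover at most half the mass of $P$. So every empirical distribution $\widehat P$ of $m$ points has $\mathsf W(P,\widehat P)\ge\delta$. By Theorem~\ref{thm-main}, for small $\delta$ at least one of them satisfies $d_K(P,\widehat P)\le C_\eta\delta^{\gamma(\kappa)-\eta}$.
\end{proof}

\end{document}
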